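# One-Pass Level Set Estimation via Trees: Memory Requirements up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dyadic trees pruned with a square-root penalty estimate level sets at nearly the minimax rate, but the pruning algorithm stores about as many numbers as there are observations. We show that memory for the tree itself is enough. Fix a dimension $d\ge2$, and consider $n$ i.i.d. bounded observations with an arbitrary unknown design distribution. We give a one-pass procedure that uses $k\,\mathrm{polylog}(n)$ bits and satisfies the tree oracle inequality against all dyadic trees with at most $k$ leaves. It loses a factor 2 in the approximation error and a polylogarithmic factor in the penalty. For uniform design we also determine, up to polylogarithmic factors, the minimax risk with $s$ bits and $\kappa$ passes. It is $n^{-1/d}+s^{-1/(d-1)}$ for box-counting boundaries, and $n^{-1/d}+s^{-1/(d-1)}+(\kappa ns)^{-1/(2d)}$ for sets of bounded perimeter. Finally, the corresponding oracle inequality for estimating the whole field in squared error cannot be met in one pass with memory of the order of the tree.

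## 1. INTRODUCTION

A level set is often a much smaller object than the field that defines it. An elevation map may be rough everywhere while its flood plain has a short description. Willett and Nowak [1] exploited this by estimating the set directly. Their estimator is a dyadic tree, and each leaf $A$ is charged roughly $\sqrt{p_A/n}$, where $p_A$ is its probability. It attains the rate $n^{-1/d}$, up to logarithms, whenever the boundary satisfies a box-counting condition. The field need not have any regularity.

The tree that achieves this rate has about $n^{1-1/d}$ leaves. It is found, however, by recording the data in about $n$ cells and pruning from the bottom. Thus the computation still passes through a full-resolution picture of the field. This paper asks whether it must.

Growing the tree from the root meets two difficulties. The average over a cell need not reveal a boundary inside it, so useful splits can look worthless. The field can also vary greatly far from the boundary, so useless splits can look valuable. When split directions are free, one must in addition choose among many competing partitions.

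The square-root penalty suggests a remedy. It allows an error of order $\sqrt{p_A/n}$ at each node. A misclassified region larger than this allowance can be found by following a random selection of small subcells, and the cost of doing so is again proportional to $\sqrt{p_A}$. The sum that controls the risk therefore also controls the search. We obtain the following results for i.i.d. bounded observations in fixed dimension $d\ge2$, all up to polylogarithmic factors.

- For any design distribution, one pass and $k$ bits suffice to compete with every dyadic tree of $k$ leaves (Theorem 1).
- For uniform design and box-counting boundaries, $n^{1-1/d}$ bits are necessary and sufficient for the rate $n^{-1/d}$ (Theorem 2).
- For uniform design and sets of bounded perimeter, the unconstrained rate is also $n^{-1/d}$, but reaching it in one pass takes $n$ bits. We find the full tradeoff between observations, memory and passes (Theorem 3).
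- The squared-error oracle inequality for fields has no such one-pass version (Corollary 1).

### 1.1. Relationship to previous work

The penalty is due to Scott and Nowak [3], and was adapted to level sets in [1, 2]. Dynamic programs and risk bounds for globally optimal trees appear in [4, 5, 6]. These methods assume access to the whole sample. Hoeffding trees [7] work on streams, but choose splits greedily, and greedy trees can be much worse than optimal ones [8]. Quan and Lin [9] obtain optimal one-pass estimators under memory constraints for smooth regression functions, where a fixed basis expansion suffices. We know of no earlier one-pass procedure that satisfies the oracle inequality of [1] with memory of the order of the tree.

Several ingredients have precedents. Coarse-to-fine refinement is used for active learning in [10], under a cusp-free condition that makes the boundary visible at coarse scales. We need no such condition. Searching a hierarchy for a few large coefficients is familiar from [11]. Improving a predictor by overwriting it on subsets is used in multi-group learning [12]. The main new ingredient is the random search with square-root rates, together with the bound on its memory.

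Memory lower bounds for sparse parametric problems appear in [13, 14, 16]. Our Lemma 1 adapts the direct-sum method of Braverman et al. [15], and we include a complete proof.

### 1.2. Notation

Let $(X,Y)\in[0,1]^d\times[-1,1]$, let $P$ be the law of $X$, and put $f(x)=\mathbb E[Y\mid X=x]$ and $p_A=P(A)$. We observe $n\ge3$ independent copies of $(X,Y)$ and estimate $S=\{f\ge0\}$. Other levels and other bounded ranges reduce to this case by an affine change of $Y$. Our procedures first replace $Y$ by a random sign with mean $Y$, which leaves $f$ unchanged.

A *rectangle* is a product of dyadic intervals of length at least $1/n$. Its *shape* is its vector of side lengths, and its *depth* is $-\log_2$ of its volume. The rectangles of one shape partition the domain. There are at most $(1+\log_2n)^d$ shapes and $(2n)^d$ rectangles.

A *tree* $T$ starts from $[0,1]^d$ and repeatedly halves a rectangle along any coordinate. Its $|T|$ leaves are labeled 0 or 1, and we identify $T$ with the union of the leaves labeled 1. Put

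$$\Phi(T)=\sum_{A\text{ a leaf of }T}\sqrt{p_A}\ \ge1 .$$

Constants $c,C$ depend only on $d$ and, where relevant, on the class constant $A_0$ below. We write $a\approx b$ if $a/b$ and $b/a$ are at most $(C\log n)^C$. Let $\lambda$ be the least power of two above $C_d(\log n)^d$, with $C_d$ sufficiently large. In particular, $\lambda$ exceeds the number of shapes and the number of depths.

## 2. ERROR METRIC AND MEMORY MODEL

Up to normalization, the excess risk of [1] is

$$\mathcal E(F)=\int_{F\triangle S}|f|\,dP=\int f\,(\mathbf 1_S-\mathbf 1_F)\,dP\ \in[0,1].$$

The estimator of [1] has expected risk at most $\min_T\{\mathcal E(T)+\Phi(T)/\sqrt n\}$, up to logarithmic factors in the second term. This is the inequality we wish to retain.

An *$s$-bit procedure* has a state in $\{0,1\}^s$. It reads the observations in order, $\kappa$ times. Each update may depend on the state, the current observation, the time and fresh random bits. The output is a function of the final state. Our lower bounds place no limit on computation.

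We consider two classes of distributions, both with $P$ uniform. The constant $A_0$ is fixed and sufficiently large in terms of $d$.

- In the *box-counting class*, for every power of two $m$, the boundary of $S$ meets at most $A_0m^{d-1}$ closed cubes of the grid of side $1/m$.
- In the *perimeter class*, the perimeter of $S$ in $(0,1)^d$ is at most $A_0$.

Neither class restricts $f$ in any other way. Let $\mathcal R_{\rm box}(n,s,\kappa)$ and $\mathcal R_{\rm per}(n,s,\kappa)$ be the minimax values of $\mathbb E\,\mathcal E(\widehat F)$ over $s$-bit, $\kappa$-pass procedures.

## 3. LEVEL SET ESTIMATION PROCEDURE

The only input besides $n$ is a size $k\ge1$. If $n<\lambda^{10}$, output the empty set. Otherwise, let $n_0$ be the largest power of two not exceeding $n/\lambda^8$. Start from $F=\emptyset$ and perform $\lambda^6$ rounds, each on fresh observations.

A round first draws the following, uniformly and independently:

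- a shape $\sigma$ and a label $b\in\{0,1\}$;
- a mass scale $q$ and a gain scale $\mu$, both powers of two in $[1/n,1]$;
- a search parameter $\theta$, a power of two in $[n^{-2},n]$.

There are at most $\lambda^2$ choices of $(\sigma,b,q,\mu)$, and at most $\lambda^3$ choices in all. Put $\tau=\lambda q/\mu^2$. If $\mu>q$ or $\tau>n_0$, skip the round.

The round looks for $\sigma$-rectangles on which $F$ should be overwritten with the label $b$. Overwriting on $B$ lowers the excess risk by the *gain*

$$g(B)=\int_Bf\,(b-\mathbf 1_F)\,dP .$$

Gains add over disjoint rectangles. To *test* $B$ on a window of $\tau$ observations, keep two counters and accept if

$$\sum\mathbf 1_B(X_t)\le2q\tau\qquad\text{and}\qquad\sum\mathbf 1_B(X_t)\,Y_t\,(b-\mathbf 1_F(X_t))\ge\mu\tau/2 .$$

The search has one stage for each depth from 0 to the depth of $\sigma$. A stage works on a set of rectangles of its depth, called the *frontier*. The first frontier is $\{[0,1]^d\}$. Each stage has three steps.

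1. **Measure.** Use $n_0$ observations to find the empirical frequency $\tilde p_A$ of each frontier rectangle. Let $\hat w_A$ be a power of two within a factor $\sqrt2$ of $\sqrt{\max(\tilde p_A,q)}$. Put
$$\pi_A=\frac{\lambda}{q\,n_0\max(1,\theta\hat w_A)}.\tag{1}$$
This is at most 1, since $qn_0\ge q\tau\ge\lambda$.

2. **Probe.** Run $n_0/\tau$ batches of $2\tau$ observations. During the first half of a batch, for each $X_t$ and each frontier rectangle $A$ containing it, launch a *probe* independently with probability $\pi_A$. The probe records $A$ and the $\sigma$-rectangle $B$ containing $X_t$. During the second half, test all recorded rectangles $B$. Mark $A$ as *open* if one of its probes is accepted. Then erase the probes.

3. **Descend.** The next frontier consists of all halves of open rectangles, in all directions, that are unions of $\sigma$-rectangles.

At the last stage the frontier consists of $\sigma$-rectangles. Overwrite $F$ with $b$ on the open ones. If the frontier or the list of probes ever exceeds $\lambda^{13}k$ entries, abandon the round and leave $F$ unchanged. The final value of $F$ is the estimate $\widehat F$.

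The procedure uses at most $\lambda^6\cdot\lambda\cdot3n_0\le n$ observations. It stores $F$ as the ordered list of its overwrites. Each entry takes at most $\lambda$ bits, so the total memory is at most $\lambda^{21}k$ bits. Each point lies in at most $\lambda$ rectangles, so with balanced search trees the running time is $n\lambda^{O(1)}$.

## 4. PERFORMANCE ANALYSIS

The main result holds without assumptions on the design or the field.

**Theorem 1.** *Let $d\ge2$ and $k\ge1$. The procedure of Section 3 makes one pass and uses at most $\lambda^{21}k$ bits. For every distribution of $(X,Y)$ on $[0,1]^d\times[-1,1]$,*

$$\mathbb E\,\mathcal E(\widehat F)\le\min_{|T|\le k}\Big\{2\,\mathcal E(T)+\lambda^5\,\frac{\Phi(T)}{\sqrt n}\Big\}.$$

*Proof.* If $n<\lambda^{10}$, the bound exceeds 1, so assume otherwise. Fix $T$ with $|T|\le k$, write $\Phi=\Phi(T)$, and put

$$\varepsilon=2\,\mathcal E(T)+16\,\Phi\sqrt{\lambda/n_0}.$$

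Consider one round, conditionally on the past, and let $E=\mathcal E(F)$. We analyze the round without the rule for abandoning it. Step 4 shows that, for suitable parameters, the rule is unlikely to apply.

*Step 1: the tests are reliable.* Fix parameters for which the round is not skipped. Define

$$w_A=\sqrt{\max(p_A,q)},\qquad\mathcal G=\{B\text{ of shape }\sigma:\ p_B\le4q,\ g(B)\ge\mu/4\}.$$

Overwriting on all of $\mathcal G$ cannot make the excess risk negative. Hence

$$|\mathcal G|\le4E/\mu.\tag{2}$$

We have $\mu\le q$, $\mu^2\tau/q=\lambda$ and $qn_0\ge q\tau\ge\lambda$. By Bernstein's inequality, each of the following fails with probability at most $2e^{-c\lambda}$ for a given rectangle and window:

- (a) $w_A/2\le\hat w_A\le2w_A$;
- (b) a $\sigma$-rectangle with $p_B\le q$ and $g(B)\ge\mu$ passes the test;
- (c) a $\sigma$-rectangle outside $\mathcal G$ fails the test.

For (c), the first counter rejects when $p_B>4q$, and the second rejects otherwise.

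Call the round *reliable* if (a)–(c) hold for all rectangles and all relevant windows, whether or not the procedure examines them. By a union bound, this has probability at least $1-n^{-3}$. A reliable round overwrites only on members of $\mathcal G$, so it never increases the risk.

*Step 2: suitable parameters exist.* Suppose that $E>\varepsilon$. For each leaf $B$ of $T$, let $g_B$ be the gain from overwriting $F$ on $B$ with that leaf's label. Then

$$\sum_Bg_B=E-\mathcal E(T)\ge E/2,\qquad g_B\le p_B .$$

Discard the leaves with $g_B\le4\sqrt{\lambda p_B/n_0}$. Their gains sum to at most $E/4$. Each remaining leaf has $p_B\ge g_B>16\lambda/n_0$.

Group the remaining leaves by shape, by label, and by the powers of two $q,\mu$ for which $q/2<p_B\le q$ and $\mu\le g_B<2\mu$. These values lie in the permitted ranges. They also satisfy $\mu\le q$ and $\tau\le8\lambda p_B/g_B^2\le n_0$.

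Some group has total gain at least $E/(4\lambda^2)$. Call its members *targets*, and let $N\le k$ be their number. For the parameters of this group, using (2),

$$N\mu\ge\frac{E}{8\lambda^2},\qquad|\mathcal G|\le32\lambda^2N.\tag{3}$$

Choose the power of two $\theta$ with

$$\frac{N}{8\lambda\Phi}<\theta\le\frac{N}{4\lambda\Phi}.\tag{4}$$

It lies in the permitted range, because $N\le1/\mu\le n$, and because $\varepsilon<1$ implies $\Phi\le\sqrt n$. The round draws exactly these parameters with probability at least $\lambda^{-3}$. In Steps 3 and 4, suppose that it does.

*Step 3: half of the targets are found.* For a node $A$ of $T$, let $N_A$ be the number of targets in $A$. Call $A$ *light* if $0<N_A<\theta w_A$.

If $N_A>0$, then $p_A>q/2$, so $w_A\le\sqrt{2p_A}$. The nodes of one depth are disjoint, and the square root is subadditive. Thus $\sum\sqrt{p_A}\le\lambda\Phi$, where the sum is over all nodes of $T$. By (4),

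$$\sum_{A\text{ light}}N_A\le\sqrt2\,\theta\lambda\Phi<N/2 .$$

So at least $N/2$ targets have no light node on their path from the root, including the target itself.

Let $A$ be a node on such a path, so that $N_A\ge\max(1,\theta w_A)$. Suppose that $A$ is in the frontier and satisfies (a). The stage has $n_0$ independent opportunities to launch a probe from $A$ onto a target. By (1), the expected number of such launches is at least

$$n_0\cdot N_A\frac q2\cdot\pi_A\ge\frac\lambda4 .$$

The probability that there is none is at most $e^{-\lambda/4}$.

In a reliable round, such a probe is accepted by (b). Then $A$ opens, and the next node on the path enters the frontier. Induction along the paths and a union bound show that, except with probability $2n^{-3}$, the round is reliable and at least $N/2$ targets are open at the last stage. By (3), the overwrite then lowers the risk by at least

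$$N\mu/2\ge E/(16\lambda^2).\tag{5}$$

*Step 4: the search fits in memory.* In a reliable round, every open rectangle contains a member of $\mathcal G$. Each member of $\mathcal G$ lies in at most $\lambda$ rectangles. Hence every frontier has at most $2d\lambda|\mathcal G|\le\lambda^{13}k$ entries.

It remains to count probes. The difficulty is that the search also opens rectangles that do not belong to $T$. For any rectangle $A$, let $G_A$ be the number of members of $\mathcal G$ inside it. Let $I_A$ indicate that $A$ enters the frontier, satisfies (a), and launches a probe onto a member of $\mathcal G$. By (1),

$$\mathbb E I_A\le n_0\cdot4qG_A\cdot\frac{2\lambda}{qn_0\theta w_A}=\frac{8\lambda G_A}{\theta w_A}.$$

The factor $w_A$ now cancels. Since $\sum_AG_A\le\lambda|\mathcal G|$, inequalities (3) and (4) give

$$\mathbb E\sum_AI_Aw_A\le\frac{8\lambda^2|\mathcal G|}{\theta}\le2048\,\lambda^5\Phi .$$

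By Markov's inequality, the sum is at most $8192\lambda^5\Phi$ with probability at least $3/4$.

In a reliable round, every open rectangle has $I_A=1$. It contributes at most $2d$ rectangles to the next frontier, each with no larger value of $w$. Thus, on these events, every frontier satisfies

$$\sum_{A\text{ in the frontier}}w_A\le\lambda^6\Phi.\tag{6}$$

Now condition on the history through the measuring step of a stage for which (a) and (6) hold. Then $p_A/\hat w_A\le2w_A$, so the expected number of probes in a batch is

$$\tau\sum_Ap_A\pi_A\le\frac{2\lambda^8\Phi}{\mu^2n_0\theta}\le\frac{16\lambda^9N\Phi^2}{n_0(N\mu)^2}\le\frac{1024\,\lambda^{13}N\Phi^2}{n_0E^2}\le4\lambda^{12}k .$$

The last three inequalities use (4), (3) and $E>\varepsilon$, in that order.

The number of probes is a sum of independent variables in $[0,\lambda]$, one for each observation. By Chernoff's bound, it exceeds $\lambda^{13}k$ with probability at most $2^{-\lambda^{12}}$. There are at most $n$ batches. Together with Step 3, this shows that with probability at least $1/2$ the round is not abandoned and achieves (5).

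*Step 5: iteration.* Let $D=(\mathcal E(F)-\varepsilon)_+$. A reliable round never increases $D$. If $D>0$, then with probability at least $1/(2\lambda^3)$ the round multiplies $D$ by at most $1-1/(16\lambda^2)$. Therefore

$$\mathbb E[D_{\rm next}\mid\text{past}]\le\Big(1-\frac1{32\lambda^5}\Big)D+n^{-3}.$$

After $\lambda^6$ rounds, $\mathbb ED\le e^{-\lambda/32}+\lambda^6n^{-3}\le2/n$. Since $n_0>n/(2\lambda^8)$ and $\Phi\ge1$, we have $\varepsilon+2/n\le2\mathcal E(T)+\lambda^5\Phi/\sqrt n$. ∎

The theorem lets us choose the comparison tree after the distribution is fixed. For the class studied in [1], this gives the optimal risk for every memory budget.

**Theorem 2.** *For $d\ge2$ and all $s,\kappa\ge1$,*

$$\mathcal R_{\rm box}(n,s,\kappa)\approx n^{-1/d}+s^{-1/(d-1)}.$$

*The upper bound is attained in one pass. The lower bound holds up to a constant factor, and holds for the perimeter class as well.*

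*Proof.* For the upper bound, subdivide every dyadic cube that meets the boundary, stopping at side $1/m$. Label the leaves that miss the boundary correctly. The resulting tree has at most $C2^{j(d-1)}$ leaves of side $2^{-j}$. Hence

$$|T|\le Cm^{d-1},\qquad\mathcal E(T)\le C/m,\qquad\Phi(T)\le Cm^{d/2-1}\log(2m).$$

Apply Theorem 1 with $k=\lfloor s/\lambda^{21}\rfloor$. Take $m$ to be the largest power of two with $m^d\le n$ and $Cm^{d-1}\le k$. If there is none, then $s$ is polylogarithmic and the bound is trivial.

For the lower bound, let $m\ge2$ be a power of two. Consider the $m^{d-1}$ grid cubes immediately above the plane $x_d=1/2$. For a binary vector $\omega$, let $S_\omega$ consist of $\{x_d\le1/2\}$ and the cubes with $\omega_i=1$. Set $f=1/2$ on $S_\omega$ and $f=-1/2$ elsewhere, with $Y=\pm1$.

The boundary lies in a slab of thickness $1/m$, and consists of at most $Cm^{d-1}$ faces of side $1/m$. The first fact gives the box count on coarser grids. The second gives the box count on finer grids and the perimeter bound. So these distributions belong to both classes.

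Draw $\omega$ uniformly. One observation has Kullback–Leibler divergence at most $1/m$ from its law under $\omega=0$. The mutual information between $\omega$ and the final state is therefore at most $I=\min(s,n/m)$.

Guess $\omega_i$ by checking whether a uniform point of cube $i$ lies in $\widehat F$. The bits are independent, so Pinsker's inequality bounds the average error probability below by $\frac12-\sqrt{I/(2m^{d-1})}$. Choose the least $m$ with $m^{d-1}\ge8s$ or $m^d\ge8n$. The average error is then at least $1/4$, and the risk is at least $1/(8m)$. ∎

Free split directions give further adaptivity. Suppose $S$ depends on only $d'\ge2$ unknown coordinates and satisfies the box-counting condition in them, and their marginal density is bounded. A comparison tree that splits only those coordinates gives risk $n^{-1/d'}$ with $n^{1-1/d'}$ bits, up to polylogarithmic factors.

## 5. SETS OF BOUNDED PERIMETER

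A box count constrains the boundary at every scale, so fine features must occur in clusters. A perimeter bound also allows many small components scattered over the domain. With unlimited memory this changes the risk by at most logarithmic factors. With limited memory the change can be polynomial.

**Theorem 3.** *For $d\ge2$ and all $s,\kappa\ge1$,*

$$\mathcal R_{\rm per}(n,s,\kappa)\approx n^{-1/d}+s^{-1/(d-1)}+(\kappa ns)^{-1/(2d)}.$$

In one pass there are three regimes, up to polylogarithmic factors:

| Memory | Minimax risk |
|---|---|
| $s\le n^{(d-1)/(d+1)}$ | $s^{-1/(d-1)}$ |
| $n^{(d-1)/(d+1)}\le s\le n$ | $(ns)^{-1/(2d)}$ |
| $s\ge n$ | $n^{-1/d}$ |

The lower bound uses scattered cubes. Let $m$ be a power of two, $\nu=\lceil4\log n\rceil$ and $h=1/(4\nu)$. For $\omega\in\{0,1\}^{m^d}$, let $f_\omega=h(2\omega_i-1)$ on the $i$th grid cube. Write $S_\omega$ for its level set. Take $X$ uniform and $Y=\pm1$.

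**Lemma 1.** *There are $c,m_0>0$ with the following property. Suppose $m\ge m_0$, $m^d\le n$ and $\kappa ns\log n\le cm^{2d}$. For every $s$-bit, $\kappa$-pass procedure, some $\omega$ with at most $2m^{d-1}$ ones satisfies*

$$\mathbb E\,P(\widehat F\triangle S_\omega)\ge\frac1{32m}.$$

*Proof.* We simulate the procedure by a communication protocol with $r=\lceil2n/m^d\rceil\le3n/m^d$ players. For each player $a$ and cube $i$, independently, let $D_{a,i}$ consist of $\min(\mathrm{Poisson}(1),\nu)$ observations conditioned to lie in that cube. Each player fixes a random order of its observations.

In each pass, the players take turns feeding their observations to the procedure until $n$ have been read. After its turn, each player announces the state and the number read. The transcript $\Pi$ has length

$$|\Pi|\le C\kappa rs\log n\le m^d/2304$$

when $c$ is small.

Without truncation, each player would hold a Poisson number of i.i.d. observations. The simulation can therefore be coupled to the true experiment unless a count is truncated or the total is below $n$. This has probability at most $3n/\nu!+e^{-n/4}$, which is at most $1/(16m)$ for large $m_0$.

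Fix $\omega$ and a coordinate with $\omega_i=0$. Let $L_a$ be the likelihood ratio of $D_{a,i}$ when that coordinate is changed to 1. Then

$$0\le L_a\le\Big(\frac{1+h}{1-h}\Big)^\nu\le2 .$$

Under $\omega$, the players' inputs and private random bits are independent. They remain independent given $\Pi$, because each transcript specifies a product event.

Put $x_a=\mathbb E_\omega[L_a\mid\Pi]-1$. The likelihood ratio of the transcript is then $\prod_a(1+x_a)$. Moreover, $\mathbb Ex_a=0$, and for $a\ne a'$,

$$\mathbb E(1+x_a)(1+x_{a'})=\mathbb EL_aL_{a'}=1 .$$

Thus the $x_a$ are orthogonal. With $\delta_i=\sum_a\mathbb Ex_a^2$, the inequalities of Chebyshev and Markov give

$$\Big|\sum_ax_a\Big|\le\frac18\qquad\text{and}\qquad\sum_ax_a^2\le\frac18$$

with probability at least $1-72\delta_i$. On this event, $\log(1+x_a)\ge x_a-x_a^2$, so the likelihood ratio is at least $e^{-1/4}>3/4$. The total variation distance between the two transcript laws consequently satisfies

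$$\mathrm{TV}(\Pi_\omega,\Pi_{\omega+e_i})\le\tfrac14+72\delta_i.\tag{7}$$

Since $L_a\in[0,2]$, Pinsker's inequality gives $\mathbb Ex_a^2\le2I_\omega(D_{a,i};\Pi)$. All the $D_{a,i}$ are independent under $\omega$, so

$$\sum_{i:\,\omega_i=0}\delta_i\le2\sum_{a,i}I_\omega(D_{a,i};\Pi)\le2|\Pi| .$$

For every $\omega$, it follows that (7) is at most $1/2$ for all but $m^d/4$ of its zero coordinates.

Now give the coordinates independent Bernoulli$(1/m)$ priors. Given the other coordinates, any guess of $\omega_i$ errs with probability at least $(1-\mathrm{TV})/m$, where TV is the distance in (7). Guess by checking a uniform point of cube $i$. Averaging over $i$ and $\omega$, the protocol has

$$\mathbb E\,P(\widehat F\triangle S_\omega)\ge\frac1{2m}\Big(1-\frac1m-\frac14\Big)\ge\frac1{8m}.$$

For the true experiment, the coupling leaves at least $1/(16m)$. Vectors with more than $2m^{d-1}$ ones have prior probability at most $e^{-m/3}\le1/(32m)$. The lemma follows. ∎

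*Proof of Theorem 3.* The first two terms of the lower bound come from Theorem 2. For the third, take the least power of two $m\ge m_0$ with $\kappa ns\log n\le cm^{2d}$. If $m^d>n$, the first term already gives the claim, up to logarithms. Otherwise apply Lemma 1. The resulting set has perimeter at most $4d$, and the risk is at least $h/(32m)$.

For the upper bound, put $k=\lfloor s/(C\log^2n)\rfloor$ and $n_1=\lceil Cm^d\log n\rceil$. Take the largest power of two $m$ such that

$$n_1\le n,\qquad m^{d-1}\le k,\qquad\lceil m^d/k\rceil\le\kappa\lfloor n/n_1\rfloor .$$

Then $1/m$ has the claimed order, up to logarithms. If there is no such $m$, the claim is trivial. We construct an estimate with risk at most $C(\log n)/m$.

Arrange the dyadic cubes of side at least $1/m$ in a $2^d$-ary tree. List the finest cubes in depth-first order, and divide the list into groups of at most $k$. Assign the groups, in order, to successive blocks of $n_1$ observations, starting a new pass when necessary.

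For a finest cube $Q$, let $\hat y(Q)=n_1^{-1}\sum Y_t\mathbf 1_Q(X_t)$, summed over its block. Extend $\hat y$ additively to larger cubes. Let $v(Q)$ be $\sqrt{p_Q/m^d}$, rounded up to a power of two.

Each observation contributes to at most one finest cube. Hence $\hat y(Q)$ is a sum of independent terms bounded by $1/n_1$, with total variance at most $p_Q/n_1$. By Bernstein's inequality, with probability at least $1-1/n$,

$$\Big|\hat y(Q)-\int_Qf\,dP\Big|\le v(Q)/2\quad\text{for all }Q.\tag{8}$$

A *labeling* $z$ assigns 0 or 1 to every cube, and defines the set $F_z$ of finest cubes labeled 1. A *change* is a cube whose label differs from its parent's. The root is given a fictitious parent with label 0. Let $\operatorname{pen}(z)$ be the sum of $v(Q)$ over changes. We minimize $-\hat y(F_z)+\operatorname{pen}(z)$.

This can be done as the groups arrive. For each completed subtree whose parent is incomplete, store the optimal value and the list of changes for both possible parent labels. Merge the records when all children of a cube are complete. At most $C\log n$ disjoint subtrees are stored at once. If the memory is exhausted, output the empty set.

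Let $z^*$ label each cube by the majority, in volume, of $S$ and its complement. The Poincaré inequality for sets of finite perimeter [17] states that a cube $Q$ of side $\ell$ satisfies

$$\min\{P(Q\cap S),P(Q\setminus S)\}\le C\ell\operatorname{Per}(S;\operatorname{int}Q).$$

If a child of $Q$ is a change of $z^*$, the left side is at least $2^{-d-1}\ell^d$. So $z^*$ has at most $C2^{j(d-1)}$ changes of side $2^{-j}$. Summing over scales, and applying the same inequality to the finest cubes, gives

$$\operatorname{pen}(z^*)\le C(\log n)/m,\qquad\mathcal E(F_{z^*})\le C/m.\tag{9}$$

Fix a subtree rooted at $Q$ and a label for its parent. On $Q$, the indicator of $F_z$ equals that label plus a signed sum of indicators of changes. By (8), the optimal labeling $\hat z$ satisfies

$$\mathcal E_Q(F_{\hat z})+\tfrac12\operatorname{pen}_Q(\hat z)\le\mathcal E_Q(F_{z^*})+\tfrac32\operatorname{pen}_Q(z^*),\tag{10}$$

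where the subscript denotes restriction to this subtree. At the root, (9) and (10) give the required risk.

Prescribing the parent label adds at most $v(Q)\le2/m$ to the penalty of $z^*$. Summing (10) over the stored subtrees therefore bounds their total penalty by $C(\log n)/m$. Every change costs at least $m^{-d}$, so at most $Cm^{d-1}\log n$ changes are stored. These and the $k$ current counters take at most $Ck\log^2n$ bits. With the constant in $k$ chosen large enough, the memory is not exhausted on the event (8). ∎

The same scattered cubes separate sets from fields. If $f$ is constant on the leaves of an unknown tree with $k$ leaves, penalized least squares estimates it with squared error $k/n$, up to logarithms; see [5] for the original oracle inequality of this type. This guarantee can fail in one pass even when the tree fits in memory with polynomial room to spare.

**Corollary 1.** *Let $d\ge2$ and $\frac{d-1}{d+1}<\beta<1$. There is $\eta>0$ such that, for all large $n$, some $k\le n^{\beta-\eta}$ has the following property. Every one-pass field estimator with at most $n^\beta$ bits satisfies*

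$$\mathbb E\int(\hat f-f)^2\,dP\ge n^\eta\,\frac kn$$

*for some $f$ that is constant on the leaves of a tree with at most $k$ leaves, with $X$ uniform and $Y=\pm1$.*

*Proof.* Apply Lemma 1 to $\{\hat f\ge0\}$, with $m\approx n^{(1+\beta)/(2d)}$. The field it provides is constant on the leaves of a tree with at most $k=\lceil Cm^{d-1}\log m\rceil$ leaves. The lower bound on $\beta$ makes $k$ polynomially smaller than $n^\beta$. Wherever the sign is wrong, $|\hat f-f|\ge h$. The squared error is therefore at least

$$\frac{h^2}{32m}\approx n^{(1-\beta)/2}\,\frac kn.\qquad∎$$

## 6. CONCLUSIONS AND FUTURE WORK

Up to a factor 2 and polylogarithmic factors, the oracle inequality for level set trees can be met in one pass with the memory needed to hold the comparison tree. Its square-root penalty measures both the statistical error and the cost of searching for the boundary. The minimax rate alone does not determine the memory required. Under uniform design, box-counting sets and sets of bounded perimeter share the rate $n^{-1/d}$, but need about $n^{1-1/d}$ and $n$ bits, respectively, to attain it in one pass.

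The losses in Theorem 1 are of order $(\log n)^{O(d)}$ and have not been optimized, so we make no claim of practical efficiency. The output is a list of rectangle overwrites and need not be a small tree. It remains open whether one can output a tree of comparable size with free split directions, and whether the factor 2 can be replaced by 1. Our analysis also uses the i.i.d. order of the stream, and other arrival orders require new arguments.
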